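# No Anonymous Reserve Prices Beat 2.188: Lower Bounds for All Mixed Equilibria of First-Price Auctions with XOS Autobidders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colini-Baldeschi et al. proved that simultaneous first-price auctions with fractionally subadditive (XOS) autobidders have liquid price of anarchy at most $P(t)\in[2,\,2.1885]$, where $t$ is the largest agent type. They also showed that accurate reserve prices bring the guarantee close to $1$ in several settings, for equilibria in which every item is always sold.

We show that without this condition, no anonymous reserve prices improve on $P(t)$, even if the seller knows the instance and also selects the best mixed Nash equilibrium. For every $t$ and $\varepsilon>0$, we construct an XOS instance in which, *for every vector of reserve prices, every mixed Nash equilibrium* loses a factor of at least $P(t)-\varepsilon$. The construction works with budgets and the single type $t$, and also without budgets for the types $0$ and $t$. It covers continuous bids and all sufficiently fine bid grids, with ties broken item by item using fixed or random priorities. On all but countably many grids, we prove that an equilibrium exists for every reserve vector.

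## 1 Introduction

***Background and Motivation.*** An autobidding agent of *type* $t\in[0,1]$ maximizes its value minus $t$ times its payment, subject to a return-on-investment (ROI) constraint and possibly a budget. Types $0$ and $1$ are the value maximizer and the utility maximizer. When such agents meet in simultaneous first-price auctions, more than half of the optimal liquid welfare can be lost.

A platform has two natural remedies that leave the auction format intact. It can use its knowledge of the advertisers to set reserve prices, and it can steer the agents toward a good equilibrium. We ask: *how much can these remedies achieve together when the platform's knowledge is perfect?*

***State of the Art.*** Colini-Baldeschi, Klumper, Kroll, Leonardi, Schäfer and Tsikiridis [5, Theorem 4.2] consider XOS valuations and types at most $t$. They show that, without reserve prices, every coarse correlated equilibrium (CCE) has liquid welfare within a factor

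$$
P(t)=\begin{cases}2,& t\le\theta,\\[2pt] 1+\dfrac{t}{1+W_0(-e^{-t-1})},& t>\theta\end{cases}
$$

of the optimum. Here $W_0$ is the principal branch of the Lambert function and $\theta=1+\frac12W_0(-2e^{-2})\approx0.797$. This extends the bounds $P(0)=2$ and $P(1)\approx2.188$ of Deng et al. [6] for mixed Nash equilibria (MNE) of additive, budget-free agents. The matching lower bounds in both papers exhibit one bad equilibrium, with no reserves and a specified tie-breaking rule.

Both papers also treat reserve prices as predictions of quality $\eta\in[0,1)$. For additive, budget-free agents, the price of anarchy (POA) of MNE tends to $1$ as $\eta\to1$ [6]. Theorems 5.1 and 5.4 of [5] give the same limit for XOS valuations, for one budget-free type and for the types $\{0,1\}$ with budgets. They apply to *well-supported* equilibria, in which every item is always sold.

Two examples in [5] show that this condition matters. A single item with any feasible reserve can have a CCE that loses $e/(e-1)$ (Corollary 5.2). A particular reserve vector can create an arbitrarily bad MNE for submodular agents (Theorem 5.7). Neither example rules out that well-chosen reserves, or a well-chosen equilibrium, always beat $P(t)$.

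***Our Contributions.*** We rule this out for mixed Nash equilibria. We consider two settings for each $t$:

- in the *budgeted setting*, all agents have type $t$ and some have budgets;
- in the *budget-free setting*, there are no budgets and all types lie in $\{0,t\}$.

A bid increment $\Delta=0$ stands for continuous bids. Priority tie-breaking, defined in Section 2, includes fixed orders and uniformly random tie-breaking.

**Theorem 1.1.** *Let $t\in[0,1]$ and $\varepsilon>0$. In both settings there are an XOS instance and a number $\Delta_0>0$ with the following property. For every vector of anonymous reserve prices, every priority tie-breaking rule and every bid increment $\Delta\in[0,\Delta_0]$, every MNE satisfies*

$$\mathit{OPT}\ \ge\ (P(t)-\varepsilon)\cdot \mathit{LW}.$$

Two further results accompany it.

1. The factor $2-\varepsilon$ needs only two agents and identical items. The valuations are additive in the budgeted setting and submodular in the budget-free setting (Theorem 4.1).
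2. For all but countably many increments $\Delta>0$, an MNE exists for every reserve vector (Theorem 2.1). We do not claim existence for continuous bids; there, Theorem 1.1 says that no reserve vector admits a better MNE.

| Valuations | Reserves | Equilibria | Lower bound | Statement |
|---|---|---|---|---|
| additive | none | one CCE or MNE | $P(t)$ | [5, Thms. 4.3, 4.4] |
| single item, $t=1$ | every feasible one | one CCE | $e/(e-1)$ | [5, Cor. 5.2] |
| additive with budgets, or submodular | every vector | every MNE | $2-\varepsilon$ | Thm. 4.1 |
| XOS | every vector | every MNE | $P(t)-\varepsilon$ | Thm. 1.1 |

*Table 1: Lower bounds on $\mathit{OPT}/\mathit{LW}$.*

***Overview and Significance of Our Results.*** In the worst case, a seller who knows the instance, optimizes the reserves and picks the best MNE does no better than one who sets no reserves and faces the worst CCE. Already for zero reserves, this turns the POA bound $P(t)$ into a matching lower bound on the price of stability of MNE.

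The theorem also shows that the improved guarantees of [5] depend entirely on well-supportedness. Whenever they promise a factor below $P(t)-\varepsilon$ on our instances, no MNE is well-supported.

Some restrictions are necessary. Reserves do help additive, budget-free agents [6]. Anonymity is needed as well, since agent-specific reserves could exclude everyone but an item's optimal owner. We leave open whether the best *correlated* or *coarse correlated* equilibrium can beat $P(t)$, and whether submodular valuations suffice when $t>\theta$.

***Our Techniques.*** In our instances, one large agent should receive almost all items. It competes with *blockers*, who obtain almost their full liquid welfare from one item but always want more. To handle every equilibrium under every reserve vector, we show that some blocker has a profitable deviation whenever the large agent receives too much.

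The deviation rests on one observation. If the large agent bids optimally on an item and earns surplus $u$ there, then the lowest $u$-fraction of the blocker's bids essentially never wins. The blocker can replace these *idle* bids with new ones, and pay for them by withdrawing a small fraction of all its bids.

To go beyond $2$, we give the large agent an outside option that any single item provides. It may then randomize between competing and staying away, and a risk-neutral blocker could be content to buy only in its absence. We therefore make the blockers strongly risk-averse. We also use many blockers, whose independence makes the large agent behave additively whenever it competes. The new bids follow the distribution $\alpha/(1-z)$, which is familiar from the equilibrium constructions in [4, 5, 6].

***Further Related Work.*** The factor $2$ for autobidders goes back to Aggarwal et al. [1]; see [9, 10] for first-price auctions. The idea that an agent spends its slack on items better left to others is standard in such examples, and our blockers build on it. The upper bounds of [5] extend the smoothness framework of Syrgkanis and Tardos [11]. Kroll et al. [8] bound the POA of CCE for further auctions with budgets. Reserves based on predictions were analyzed by Balseiro et al. [3].

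Two works on best equilibria are close in spirit to ours. Jin and Lu [7] show that the Bayes–Nash prices of stability and anarchy coincide for a single first-price auction with utility maximizers. Anagnostides et al. [2] study second-price auctions with additive value maximizers and uniform bid scaling. They show that it is NP-hard to decide whether some equilibrium beats the factor $2$ by a constant. Their inapproximability factor tends to $1$ as the reserves become accurate.

## 2 Preliminaries

***Simultaneous First-Price Auctions with Reserve Prices.*** An *auction format* consists of reserves $r_j\ge0$, a bid increment $\Delta\ge0$ and a tie-breaking rule. Bids are nonnegative multiples of $\Delta$, or arbitrary nonnegative reals if $\Delta=0$. If the highest bid $z$ on item $j$ is at least $r_j$, then a highest bidder receives $j$ and pays $z$. Otherwise $j$ is unsold.

Ties are broken by *priority*. The winner is the first highest bidder in an order of the agents. This order is drawn, independently across items, from a distribution that may depend measurably on $j$ and $z$. This covers the rules used in the lower bounds of [5].

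***Agents and Equilibria.*** We use the model of [5], with ROI targets normalized to $1$. Agent $i$ has a monotone valuation $v_i$ with $v_i(\emptyset)=0$, a type $t_i\in[0,1]$ and a budget $\mathfrak B_i\in(0,\infty]$. A valuation is XOS if it is a maximum of nonnegative additive functions. Monotone submodular valuations are XOS, and XOS valuations are subadditive.

A strategy is a distribution over bid vectors. Given the strategies of the others, let $V_i$ and $\Pi_i$ be the expected value and expected payment of agent $i$. Its strategy is *feasible* if $\Pi_i\le\min(V_i,\mathfrak B_i)$. An MNE is a profile of independent feasible strategies in which each agent maximizes its *gain* $V_i-t_i\Pi_i$ over its feasible strategies.

***Liquid Welfare.*** We write

$$\mathit{LW}=\sum_i\min(V_i,\mathfrak B_i),\qquad \mathit{OPT}=\max\sum_i\min(v_i(S_i),\mathfrak B_i),$$

where the maximum ranges over allocations $(S_i)_i$.

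***Multipliers and Existence.*** An ROI constraint can be absorbed into the agent's type.

**Lemma 2.1.** *Consider a budget-free agent of type $t$ in an MNE. There is an $s\in[t,1]$ such that almost every bid vector drawn from its strategy maximizes $V-s\Pi$ over all bid vectors.*

*Proof.* The pairs $(V,\Pi)$ of strategies with finite expected payment form a convex set. Suppose some pair has $V>\Pi$. Then Slater's condition gives a $\nu\ge0$ such that the equilibrium strategy maximizes $V-t\Pi+\nu(V-\Pi)$ without constraints, and we take $s=(t+\nu)/(1+\nu)$. Otherwise $V-\Pi\le0$ for all strategies, with equality at the equilibrium, and we take $s=1$. A mixed maximizer is concentrated on pure maximizers. ∎

The next theorem is proved in Appendix A. For a given instance, its hypothesis excludes only countably many $\Delta$.

**Theorem 2.1.** *Suppose that all valuations are subadditive, that $\Delta>0$, and that no positive value $v_i(\{j\})$ is a multiple of $\Delta$. Then an MNE exists for every reserve vector and every priority tie-breaking rule.*

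***Asymptotic Notation.*** Our instances have a size parameter $n$, which is chosen after all other parameters. We always assume $\Delta\le\Delta_0:=1/n$, so every interval $(z,z+1/n]$ with $z\ge0$ contains an admissible bid. All $o(\cdot)$ and $O(\cdot)$ bounds refer to $n\to\infty$ and are uniform over auction formats and equilibria.

## 3 Blockers and Idle Bids

### 3.1 Blockers

**Definition 3.1 (Blocker).** Fix $c>0$, $\zeta\in(0,\frac12)$ and a strictly increasing concave function $h:[0,1]\to[0,1]$ with $h(0)=0$. Let $A$ be a *block* of $n$ items, and let $X=|S\cap A|/n$ be the *share* of $A$ in a bundle $S$. A *blocker* for $A$ is the following agent.

- In the budgeted setting, it has type $t$, budget $cn$ and valuation $n^3h(X)$.
- In the budget-free setting, it has type $0$ and valuation $cn\big((1-\zeta)\mathbf 1[X>0]+\zeta h(X)\big)$.

A blocker may also have an additional, additive value $1$ for one item outside $A$.

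These valuations are submodular, and the budgeted one is additive if $h(x)=x$. In an MNE, a blocker's expected payment and liquid welfare are both at most $cn+1$. For large $n$, any single item of $A$ gives it liquid welfare at least $(1-\zeta)cn$. In the budgeted setting this follows from $h(1/n)\ge h(1)/n$.

The next lemma lets us treat both settings at once.

**Lemma 3.1 (Improvement Lemma).** *Fix $\xi>0$, and let $X$ be a blocker's share in an MNE. For large $n$, the blocker has no strategy whose expected payment $\Pi'$ and share $X'$ satisfy all of*

$$
\Pi'\le(1-2\zeta+o(1))\,cn,\qquad \Pr[X'=0]=o(1),\qquad \mathbb E\,h(X')\ge\mathbb E\,h(X)+\xi-o(1).
$$

*Proof.* Let $V$ and $V'$ be the expected values before and after the deviation.

In the budgeted setting, $V'-V\ge n^3(\xi-o(1))-1>cn\ge\Pi'$. So the deviation is feasible, and its gain exceeds $V$.

In the budget-free setting,

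$$V\le cn\big(1-\zeta+\zeta\,\mathbb E\,h(X)\big)+1,\qquad V'\ge cn\big(1-\zeta+\zeta\,\mathbb E\,h(X')-o(1)\big).$$

Hence $V'>V$ and $V'\ge\Pi'$. In both settings the equilibrium condition is violated. ∎

### 3.2 Idle Bids

Fix an MNE, a number $s\in[0,1]$ and an item with reserve $r$. Suppose that no agent other than agent $0$ and one blocker makes a positive expected payment for this item. Call the remaining agents *outsiders*. They may still place losing bids, which affect deviations. We account for these through the *effective reserve* $\tau$, the maximum of $r$ and the essential suprema of the outsiders' bids.

Let $y(z)$ be the probability that agent $0$ wins the item with bid $z$, and put

$$u=\sup_z\,(1-sz)\,y(z)\in[0,1].$$

Write the blocker's bid as $B=Q(U)$, where $Q$ is its quantile function and $U$ is uniform on $(0,1)$. The bid is *idle* if $U\le u$.

Given a bid $b$ of agent $0$, let $x$ be the probability that the blocker wins, and let $\ell=1-x$. Let $\omega$ be the probability that the blocker's bid is idle and wins. Define

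$$\beta=\max(b,\tau),\qquad w=(1-s\beta)_+,\qquad d=(u-\ell w)_+ .$$

We call $d$ the *deficit* of $b$.

**Lemma 3.2 (Idle Bid Lemma).** *The effective reserve is finite, and the following hold for almost every equilibrium bid $b$.*

1. *Almost surely, the item is not sold below $\tau$, and its winner is the same as if all outsiders bid $0$. Any bid of the blocker above $\beta$ wins almost surely.*
2. $(1-sb)\,y(b)\le\ell w\le u+1/n$.
3. $\omega\le\sqrt{2d+1/n}$.

*Proof.* (1) Let $r\le z<\tau$. With positive probability some outsider bids above $z$, independently of agent $0$ and the blocker. Outsiders never win at a positive price, so $\max(b,B)>z$ almost surely. Hence $\tau<\infty$, and there is no sale below $\tau$.

If the item is sold at a positive price, its winner is not an outsider and remains the winner when the outsiders' bids are set to $0$. If it is sold at price $0$, all bids are already $0$. An unsold item remains unsold. The last assertion follows from the definition of $\beta$.

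(2) If $y(b)>0$, then $b=\beta$ by (1). Since $y(b)\le\ell$, the first inequality follows.

Put $\ell^+=\Pr[B\le\beta]$, so that $\ell\le\ell^+$ by (1). A bid of agent $0$ in $(\beta,\beta+1/n]$ wins whenever $B\le\beta$. Therefore $\ell^+w\le u+1/n$, which gives the second inequality.

(3) Up to null sets, the blocker loses only if $U\le\ell^+$. Hence $\omega\le\max(u,\ell^+)-\ell$. Multiplying by $w\le1$ gives $\omega w\le d+1/n$. Also $\omega\le u\le w+d$. Thus $\omega^2\le\omega w+\omega d\le2d+1/n$. ∎

## 4 A Lower Bound of 2 with Two Agents

**Theorem 4.1.** *Let $t\in[0,1]$ and $\varepsilon>0$. In both settings there is an instance with two agents and $n$ identical items such that $\mathit{OPT}\ge(2-\varepsilon)\mathit{LW}$ for every MNE of every auction format with $\Delta\le1/n$. The valuations are additive in the budgeted setting and submodular in the budget-free setting.*

*Proof.* Fix $\gamma\in(0,1)$, and put $c=1+6\gamma$ and $q=\gamma^2/4$. Choose $\rho\in(0,q)$ so small that

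$$\frac{(1+\gamma)(1+2\sqrt\rho/q)}{1-\rho/q}\le1+2\gamma. \tag{1}$$

Put $\kappa=\rho q^2/5$ and $\zeta=\kappa\gamma/(2c)$. Agent $0$ has type $t$, no budget and valuation $v_0(S)=|S|$. The other agent is a blocker for all $n$ items, with $h(x)=x$.

We claim that $V_0\le\gamma n$ in every MNE when $n$ is large. This suffices. Indeed, it gives $\mathit{LW}\le(c+\gamma)n+1$, while assigning one item to the blocker and the rest to agent $0$ gives $\mathit{OPT}\ge(1-\zeta)cn+n-1$. The ratio of these bounds tends to $2$ as $n\to\infty$ and then $\gamma\to0$.

Suppose that $V_0>\gamma n$. Take $s$ from Lemma 2.1 for agent $0$, and use the notation of Section 3.2 with item subscripts. By additivity, almost every bid $b_j$ of agent $0$ attains $u_j$. Lemma 3.2 then gives $d_j=0$ and $\omega_j\le n^{-1/2}$.

Let $q_j$ be the probability that agent $0$ wins $j$ at a price of at most $1+\gamma$. Its ROI constraint implies $V_0\ge(1+\gamma)(V_0-\sum_jq_j)$, so $\sum_jq_j\ge\gamma^2n/2$. Hence the set $J=\{j:q_j\ge q\}$ has at least $qn$ elements. Each $j\in J$ has $r_j\le1+\gamma$.

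For each $j\in J$, we modify the blocker's bid so that

- its winning probability increases by some $\delta_j\ge\rho q/2$, and
- its expected payment increases by at most $(1+2\gamma)\delta_j+o(1)$.

**Case 1:** $u_j\ge\rho$. Replace the idle bids by a fixed $z\in(1+\gamma,\,1+\gamma+1/n]$. The bid $z$ wins with some probability $\pi\ge q$. So $\delta_j\ge u_j\pi-n^{-1/2}\ge\rho q/2$. The payment increases by at most $zu_j\pi\le z(\delta_j+n^{-1/2})$, as required.

**Case 2:** $u_j<\rho$. Since $q_j\ge q$, some bid $z_0\le1+\gamma$ attains $u_j$ and has $y_j(z_0)\ge q$. Thus $0\le1-sz_0\le\rho/q$, and so

$$r_j\le z_0\le\frac1s\le\frac{1+\gamma}{1-\rho/q}.$$

A bid $z>1/s$ of agent $0$ would have $(1-sz)y_j(z)<0$, so $b_j\le1/s$ almost surely. Let the blocker always bid an amount in $(1/s,\,1/s+1/n]$. It then wins almost surely, and $\delta_j\ge q$. Its payment increases by at most

$$\frac1s\Big(\delta_j+\mathbb E\big[(1-sB_j)_+\,\mathbf 1[B_j\text{ wins}]\big]\Big)+\frac1n. \tag{2}$$

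Put $z_1=(1-\sqrt\rho)/s$. If $z_1<r_j$, no bid $B_j\le z_1$ wins. Otherwise, a bid of agent $0$ just above $z_1$ shows that $(\sqrt\rho-1/n)\Pr[B_j\le z_1]\le u_j<\rho$. Either way, the expectation in (2) is at most $2\sqrt\rho+o(1)$. The payment bound now follows from (1).

Applying all these modifications increases the blocker's expected share by $\delta=\frac1n\sum_{j\in J}\delta_j\ge\rho q^2/2$. Let the blocker bid zero with probability $\kappa$, use the modified strategy with probability $(1+\gamma)\kappa/\delta\le4/5$, and use its equilibrium strategy otherwise. Then

$$\mathbb E X'\ge(1-\kappa)\,\mathbb EX+(1+\gamma)\kappa\ge\mathbb EX+\kappa\gamma,$$

$$\Pi'/n\le(1-\kappa)c+\kappa(1+\gamma)(1+2\gamma)+o(1)\le c-\kappa\gamma+o(1)=(1-2\zeta)c+o(1).$$

It remains to make an empty bundle unlikely. The expected revenue in equilibrium is $O(n)$, so some $j\in J$ has expected price $O(1)$. Since $r_j\le2$, Markov's inequality gives $\Pr[b_j\ge\sqrt n]=o(1)$. Let the blocker always bid just above $\sqrt n$ on this item. This costs $o(n)$, changes its share by at most $1/n$, and ensures $\Pr[X'=0]=o(1)$. The resulting strategy contradicts Lemma 3.1. ∎

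## 5 The Tight Lower Bound for XOS Valuations

For $\alpha\in(0,1)$, write $G=1-\alpha+\alpha\ln\alpha>0$.

**Theorem 5.1.** *Let $t\in(0,1]$, $\alpha\in(0,1)$ and $\varepsilon>0$. In both settings there are an XOS instance and a number $\Delta_0>0$ such that every MNE of every auction format with $\Delta\le\Delta_0$ satisfies*

$$\mathit{OPT}\ge\Big(\frac{t+G}{\alpha t+G}-\varepsilon\Big)\mathit{LW}.$$

### 5.1 The Instance

Fix $\gamma\in(0,1)$ with $a:=(1+2\gamma)\alpha<1$. Choose $\rho>0$ such that

$$2\rho+\sqrt{5\rho}\le\alpha\gamma/2. \tag{3}$$

Put $c=(1+2\gamma)G/t$, $\kappa=\rho/4$ and $\zeta=\kappa\gamma/6$. Finally, choose $C>0$ such that

$$e^{-C\kappa\gamma/2}\,(1+1/\gamma)\le1/2. \tag{4}$$

The items are $n$ disjoint blocks $A_1,\dots,A_n$ of size $n$, with union $A$, and one extra item $\star$. There are $n+2$ agents.

- **Agent $0$** has type $t$ and no budget. Its value is $v_0(S)=\max\{an^2,\,|S\cap A|\}$ if $S\cap A\neq\emptyset$, and $0$ otherwise.
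- **Agent $i\in[n]$** is a blocker for $A_i$ with $h(x)=1-e^{-Cx}$. It has additional value $1$ for $\star$.
- **The guard** has type $t$ and no budget. It values only $\star$, at $cn+3$.

The valuation $v_0$ is XOS, since it is the maximum of $|S\cap A|$ and the functions $an^2\mathbf 1[j\in S]$ for $j\in A$. Giving each blocker one item of its block, and the rest to agent $0$, shows that

$$\mathit{OPT}\ge n^2\big(1+(1-\zeta)c-o(1)\big). \tag{5}$$

Fix an auction format and an MNE. The guard's role is to keep value-maximizing blockers from spending on other blocks.

**Lemma 5.1.** *Only agent $0$ and blocker $i$ can make a positive expected payment for an item of $A_i$.*

*Proof.* First, no blocker wins $\star$ almost surely. Otherwise its bid on $\star$ is almost surely a highest bid that meets the reserve, and this bid has mean at most $cn+1$. The guard then has gain $0$. By bidding an amount in $(cn+1,cn+2]$ on $\star$ and zero elsewhere, the guard would win with positive probability at a price below its value. This is a contradiction.

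Now suppose that an agent makes a positive expected payment for an item it does not value. Bidding $0$ on that item preserves its value and strictly lowers its payment. For a positive type, this is a feasible and profitable deviation.

An agent of type $0$ is a budget-free blocker, and the change makes its ROI constraint slack. Its expected value is below the maximum possible, because it does not always win $\star$. A sufficiently high fixed bid on all items therefore gives strictly more expected value, at finite cost. Mixing in that bid with small probability is feasible and profitable. ∎

Thus Lemma 3.2 applies to every item of $A$. We use it with the multiplier $s\in[t,1]$ that Lemma 2.1 gives for agent $0$.

### 5.2 Active and Passive Bids

Let $\mathbf b=(b_j)_j$ be the random bid vector of agent $0$. Statements about $\mathbf b$ are understood to hold almost surely. Put

$$Y(\mathbf b)=\frac1{n^2}\sum_{j\in A}y_j(b_j),\qquad p(\mathbf b)=\frac1{n^2}\sum_{j\in A}b_j\,y_j(b_j).$$

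By Lemma 3.2(1), the outcomes in different blocks are independent given $\mathbf b$. The fraction of $A$ won by agent $0$ therefore has conditional mean $Y(\mathbf b)$ and variance at most $1/n$. Its expected value given $\mathbf b$ thus satisfies

$$V_0(\mathbf b)/n^2\le\max\{a,Y(\mathbf b)\}+n^{-1/2}. \tag{6}$$

Call $\mathbf b$ *active* if $Y(\mathbf b)\ge a$, and *passive* otherwise. The main step is the following.

**Proposition 5.1.** *For large $n$, the vector $\mathbf b$ is active with probability less than $\gamma$.*

Until the end of Section 5.3, assume for contradiction that $\Pr[\mathbf b\text{ is active}]\ge\gamma$. Define the nonnegative errors

$$\varphi_j(\mathbf b)=\begin{cases}u_j-(1-sb_j)\,y_j(b_j),&\mathbf b\text{ active},\\ s\,b_j\,y_j(b_j),&\mathbf b\text{ passive}.\end{cases}$$

Small errors mean that active bids are nearly optimal item by item, and that passive bids pay almost nothing. A bar denotes the average over the $n$ items of a block.

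**Lemma 5.2.** *Some block satisfies $\bar u\ge(1+\gamma)\alpha$ and $\mathbb E\,\bar\varphi(\mathbf b)=o(1)$.*

*Proof.* Let $\Gamma$ be the maximum of $(V_0-s\Pi_0)/n^2$ over bid vectors, and put $u_A=n^{-2}\sum_{j\in A}u_j$. Since $v_0(S)\ge|S\cap A|$, Lemma 2.1 and (6) give

$$0\le u_A\le\Gamma\le\max\{a,Y(\mathbf b)\}-s\,p(\mathbf b)+n^{-1/2}. \tag{7}$$

We next show that $\Gamma\ge a-o(1)$. Fix an active $\mathbf b$. It has $s\,p(\mathbf b)\le1$, because $\Gamma\ge0$ and $v_0\le n^2$. Keep its bids on each block independently with probability $n^{-1/2}$, and bid $0$ elsewhere. This strategy has $s\Pi_0/n^2\le n^{-1/2}$. By independence of the blocks, it wins no item of $A$ with probability at most

$$\prod_{i=1}^n\Big(1-n^{-1/2}\cdot\frac1n\sum_{j\in A_i}y_j(b_j)\Big)\le e^{-a\sqrt n}.$$

Hence $\Gamma\ge a-o(1)$.

For passive $\mathbf b$, the average error over $A$ is $s\,p(\mathbf b)$, which is now $o(1)$ by (7). For active $\mathbf b$, it is $u_A-Y(\mathbf b)+s\,p(\mathbf b)\le n^{-1/2}$. An active $\mathbf b$ also shows that

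$$u_A\ge Y(\mathbf b)-s\,p(\mathbf b)\ge\Gamma-n^{-1/2}\ge(1+2\gamma)\alpha-o(1).$$

Since $u_j\le1$, at least a fraction $\gamma\alpha-o(1)$ of the blocks have $\bar u\ge(1+\gamma)\alpha$. Among them, choose one that minimizes $\mathbb E\,\bar\varphi(\mathbf b)$. ∎

Fix this block and its blocker. Then $\bar x(\mathbf b)$ is the blocker's expected share given $\mathbf b$. Put

$$x^*=\mathbb E[\bar x(\mathbf b)\mid\mathbf b\text{ active}].$$

The next lemma says that the deficit can be large only when the blocker does better than it does against an average active bid.

**Lemma 5.3.** *There is a function $R\ge0$ with $\mathbb E\,R(\mathbf b)=o(1)$ such that*

$$\bar d(\mathbf b)\le(\bar x(\mathbf b)-x^*)_++R(\mathbf b).$$

*Proof.* Let $\ell_j^*$ and $\varphi_j^*$ be the means of $\ell_j$ and $\varphi_j$ conditioned on $\mathbf b$ being active. Put

$$R(\mathbf b)=2\bar\varphi(\mathbf b)+2\bar\varphi^*+1/n.$$

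Since $\bar\varphi^*\le\mathbb E\,\bar\varphi/\gamma$, we have $\mathbb E\,R=o(1)$.

For active $\mathbf b$, Lemma 3.2(2) gives $u_j\le\ell_jw_j+\varphi_j$. So $d_j\le\varphi_j$, which proves the claim for these vectors. Using $w_j\le(1-s\tau_j)_+$ and averaging over them, we also obtain

$$u_j\le\ell_j^*\,(1-s\tau_j)_++\varphi_j^*. \tag{8}$$

For passive $\mathbf b$, we show that

$$d_j\le(\ell_j^*-\ell_j)_++\varphi_j^*+\varphi_j\qquad\text{and}\qquad \ell_j-\ell_j^*\le\varphi_j^*+\varphi_j+1/n. \tag{9}$$

**Case 1:** $b_j<\tau_j$. Here $w_j=(1-s\tau_j)_+$, so the first inequality follows from (8). By Lemma 3.2(1), the blocker wins against $b_j$ whenever $B_j\ge\tau_j$. By the same lemma, it loses against almost every equilibrium bid whenever $B_j<\tau_j$. Hence $\ell_j=\Pr[B_j<\tau_j]\le\ell_j^*$.

**Case 2:** $b_j\ge\tau_j$. If $b_j>0$, the item goes to agent $0$ or to the blocker, so $y_j(b_j)=\ell_j$. Thus $\varphi_j=sb_j\ell_j$, which also holds if $b_j=0$. Therefore

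$$\ell_j-\varphi_j\le\ell_jw_j\le u_j+1/n.$$

Both inequalities in (9) follow, since (8) gives $u_j\le\ell_j^*+\varphi_j^*$.

Finally, $(\ell_j^*-\ell_j)_+=\ell_j^*-\ell_j+(\ell_j-\ell_j^*)_+$. So (9) yields

$$d_j\le\ell_j^*-\ell_j+2\varphi_j^*+2\varphi_j+1/n.$$

The block average of $\ell_j^*-\ell_j$ is $\bar x(\mathbf b)-x^*$, and the claim follows. ∎

### 5.3 The Blocker's Deviation

*Proof of Proposition 5.1.* Let $Z$ be a nonnegative random variable with

$$\Pr[sZ\le z]=\frac{\alpha}{1-z}\qquad(0\le z\le1-\alpha).$$

Then $\mathbb EZ=G/s\le G/t$, and $\Pr[Z>\beta_j]=1-\alpha/\max(w_j,\alpha)$.

Put $\lambda=(1+\gamma)/\bar u$. By Lemma 5.2 we have $\lambda\le1/\alpha$, and by (3) we have $\kappa+\kappa\lambda\le1$. The blocker bids $0$ outside its block. Independently for each item $j$ of its block, it draws $B_j=Q_j(U_j)$ from its equilibrium marginal and proceeds as follows.

- With probability $\kappa$, it bids $0$.
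- With probability $\kappa\lambda$, it checks whether $B_j$ is idle. If so, it bids an independent copy $Z_j$ of $Z$, rounded up to an admissible bid. If not, it bids $B_j$.
- With the remaining probability, it bids $B_j$.

We verify the three conditions of Lemma 3.1.

**Payment.** Since $\lambda\bar u=1+\gamma$,

$$\frac{\Pi'}n\le(1-\kappa)c+\kappa(1+\gamma)\frac Gt+o(1)=c\Big(1-\frac{\kappa\gamma}{1+2\gamma}\Big)+o(1)\le(1-2\zeta)c+o(1).$$

**Share.** Fix $\mathbf b$. Call item $j$ *secured* if one of the following holds:

- the blocker keeps $B_j$, and this bid would win if all outsiders bid $0$;
- the blocker uses $Z_j$, and $Z_j>\beta_j$.

These events are independent across $j$. By Lemma 3.2(1), secured items are won almost surely. Item $j$ is secured with probability

$$x_j'=(1-\kappa)x_j-\kappa\lambda\omega_j+\kappa\lambda u_j\Big(1-\frac{\alpha}{\max(w_j,\alpha)}\Big). \tag{10}$$

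From $\lambda\alpha\le1$ and $u_j\le\ell_jw_j+d_j$, we get

$$\frac{\lambda\alpha\,u_j}{\max(w_j,\alpha)}\le\ell_j+\frac{d_j}\alpha.$$

Since $x_j+\ell_j=1$, it follows that

$$x_j'\ge x_j+\kappa\Big(\lambda u_j-1-\frac{d_j+\omega_j}{\alpha}\Big).$$

Average over the block, using Lemma 3.2(3) and concavity of the square root:

$$\bar x'\ge\bar x+\kappa\Big(\gamma-\frac{\bar d+\sqrt{2\bar d+1/n}}{\alpha}\Big). \tag{11}$$

Moreover, (10) and $\omega_j\le u_j$ always give $\bar x'\ge\bar x-3\kappa$.

By Markov's inequality, $R(\mathbf b)\le\rho$ with probability $1-o(1)$. Consider such a $\mathbf b$, with $n\ge1/\rho$. If $\bar x\le x^*+\rho$, then $\bar d\le2\rho$ by Lemma 5.3, and (3) and (11) give $\bar x'\ge\bar x+\kappa\gamma/2$. Otherwise $\bar x'\ge x^*+\rho-3\kappa=x^*+\kappa$. Hence, with probability $1-o(1)$,

$$\bar x'(\mathbf b)\ge\min\{\bar x(\mathbf b),\,x^*\}+\kappa\gamma/2. \tag{12}$$

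In particular, independence gives $\Pr[X'=0]\le e^{-n\kappa\gamma/2}+o(1)=o(1)$.

**Objective.** Let $L=\mathbb E\,e^{-CX}\ge e^{-C}$. By Jensen's inequality and the assumption that $\mathbf b$ is active with probability at least $\gamma$,

$$L\ge\mathbb E\,e^{-C\bar x(\mathbf b)}\ge\gamma\,e^{-Cx^*}.$$

Given $\mathbf b$, the fraction of secured items has mean $\bar x'(\mathbf b)$ and variance at most $1/n$. The function $e^{-Cx}$ is decreasing and $C$-Lipschitz on $[0,1]$. Using (12) and then (4), we obtain

$$
\begin{aligned}
\mathbb E\,e^{-CX'}&\le\mathbb E\,e^{-C\bar x'(\mathbf b)}+Cn^{-1/2}\\
&\le e^{-C\kappa\gamma/2}\big(\mathbb E\,e^{-C\bar x(\mathbf b)}+e^{-Cx^*}\big)+o(1)\\
&\le e^{-C\kappa\gamma/2}(1+1/\gamma)\,L+o(1)\ \le\ L/2+o(1).
\end{aligned}
$$

Thus $\mathbb E\,h(X')\ge\mathbb E\,h(X)+e^{-C}/2-o(1)$. This contradicts Lemma 3.1. ∎

### 5.4 Liquid Welfare Bounds

*Proof of Theorem 5.1.* Proposition 5.1 and (6) give $V_0\le n^2(a+\gamma+o(1))$. The blockers contribute at most $n(cn+1)$ to the liquid welfare, and the guard at most $cn+3$. So $\mathit{LW}\le n^2(a+\gamma+c+o(1))$. Together with (5),

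$$\mathit{OPT}\ge\Big(\frac{1+(1-\zeta)c}{a+\gamma+c}-o(1)\Big)\mathit{LW}.$$

As $\gamma\to0$, we have $a\to\alpha$, $c\to G/t$ and $\zeta\to0$. Choose $\gamma$ small, then $n$ large, and set $\Delta_0=1/n$. ∎

*Proof of Theorem 1.1.* For $t\le\theta$, apply Theorem 4.1. For $t>\theta$, apply Theorem 5.1 with the parameter $\alpha=-W_0(-e^{-t-1})\in(0,1)$ used in [5]. It satisfies $\ln\alpha=\alpha-t-1$, so $G=(1-\alpha)^2-\alpha t$. Therefore

$$\frac{t+G}{\alpha t+G}=1+\frac t{1-\alpha}=P(t).\qquad\blacksquare$$

**Remark.** The constant $P(t)$ is best possible, by the upper bound of [5] for zero reserves and continuous bids. That proof also adapts to grids. Rounding down the deviations in [5, Lemmas 3.1 and 3.2] keeps them feasible, and has no worse effect than raising the competing price by $\Delta$. With $m$ items, this gives $\mathit{LW}\ge\mathit{OPT}/P(t)-O(m\Delta)$.

## Appendix A: Proof of Theorem 2.1

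Let $H>0$ be an upper bound on all values.

**Bounded bids.** First restrict the bids to at most $K$, so that each agent has finitely many bid vectors. Give agent $i$ multipliers $\mu_i\in[t_i,1]$ and $\nu_i\in[0,H/\mathfrak B_i]$, where $\nu_i=0$ for a budget-free agent. Put $s_i=\mu_i+\nu_i$. Kakutani's theorem gives strategies and multipliers such that, for every $i$,

- the strategy of agent $i$ maximizes $V_i-s_i\Pi_i$;
- $\mu_i$ maximizes $\mu_i(\Pi_i-V_i)$;
- if $\mathfrak B_i<\infty$, then $\nu_i$ maximizes $\nu_i(\Pi_i-\mathfrak B_i)$.

Bidding zero shows that $V_i-s_i\Pi_i\ge0$. If $\Pi_i>V_i$, then $\mu_i=1$, which contradicts this inequality. If $\Pi_i>\mathfrak B_i$, then $\nu_i=H/\mathfrak B_i$, which also contradicts it. So all strategies are feasible, and

$$\mu_i>t_i\ \Rightarrow\ \Pi_i=V_i,\qquad\quad \nu_i>0\ \Rightarrow\ \Pi_i=\mathfrak B_i. \tag{13}$$

**Removing the bound.** By feasibility, the expected revenue is bounded independently of $K$. For $z>\max_jr_j$, some bid therefore exceeds $z$ with probability $O(1/z)$, uniformly in $K$. Since the grid is discrete, there is a sequence $K\to\infty$ along which the strategies converge in total variation and the multipliers converge.

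A bid vector in the support of a limit strategy lies in the support for all large $K$ in this sequence. Hence, in the limit, it maximizes $V_i-s_i\Pi_i$ over all bid vectors. Expected values converge, so the limit strategies are feasible by Fatou's lemma.

If the limit multiplier $s_i$ is $0$, then $t_i=0$ and agent $i$ is best responding. Suppose instead that $s_i>0$. For large $K$, its bids above $2H/s_i$ win with probability zero, since otherwise replacing such a bid by $0$ would improve its objective. Its realized payments are thus uniformly bounded. So $\Pi_i$ converges, and (13) holds in the limit.

**Optimality.** Fix an agent with $s_i>0$ and drop the index. Let $(V',\Pi')$ come from a feasible deviation. Since $V'-s\Pi'\le V-s\Pi$, the deviation is unprofitable if $s=t$ or $\Pi'\le\Pi$. We assume $s>t$ and show that $\Pi'\le\Pi$.

*Case 1: $\nu>0$.* By (13), $\Pi'\le\mathfrak B=\Pi$.

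*Case 2: $\nu=0$ and $s<1$.* By (13), $V=\Pi$. Hence $(1-s)\Pi'\le V'-s\Pi'\le(1-s)\Pi$.

*Case 3: $\nu=0$ and $s=1$.* Again $V=\Pi$, so no bid vector has expected value above its expected payment. Let $y_j(z)$ be the agent's probability of winning $j$ with bid $z$. Bidding $z$ on $j$ and zero elsewhere shows that $y_j(z)\big(v(\{j\})-z\big)\le0$ for all $j$ and all admissible $z$. If $\mathbf b'$ is the deviating bid vector, subadditivity gives

$$0\le V'-\Pi'\le\sum_j\mathbb E\Big[y_j(b_j')\big(v(\{j\})-b_j'\big)\Big]\le0.$$

So, almost surely, the deviation wins an item $j$ only at the price $v(\{j\})$. By hypothesis, this price lies on the grid only if it is zero. Hence $\Pi'=0\le\Pi$.

The limit profile is therefore an MNE. ∎
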